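# On the Representation Complexity of Robust Generalization: Lipschitz Denoisers Yield Polynomial-Size Robust Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially trained networks exhibit *clean generalization and robust overfitting (CGRO)*. A prominent explanation is representational: even on well-separated data, a robust classifier may need exponentially many parameters in the dimension $D$. We show that this barrier disappears whenever the classes can be *denoised stably*. *First*, suppose that the classes are $\Omega(\sqrt D)$ apart and that each is a mixture of polynomially many distributions having a near-optimal Lipschitz denoiser. We prove that a ReLU network of size $\operatorname{poly}(D)$ then has vanishing robust test error at $\ell_2$ radius $\Omega(\sqrt D)$. The denoisers may be arbitrarily complex, and no convexity, locality or low intrinsic dimension is assumed. Consequently, minimizing the robust training error generalizes robustly from polynomially many samples. The proof compresses any Lipschitz denoiser into a polynomial-size filter that remains accurate under adversarial perturbation. *Next*, we prove that the degree of the polynomial must grow as the separation shrinks. *Finally*, under a cryptographic assumption, we show that isoperimetry cannot replace the denoising condition.

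## 1. Introduction

Neural networks are vulnerable to small adversarial perturbations, and adversarial training (Madry et al., 2018) is the standard defense. It can bring the robust training error close to zero, but the robust test error stays large (Rice et al., 2020), even though clean accuracy remains high. Li & Li (2025) named this combination *clean generalization and robust overfitting (CGRO)*.

Building on Li et al. (2022), they explained CGRO by a gap in representation complexity. A clean classifier can memorize $N$ training balls with $\tilde O(ND)$ extra parameters, whereas a robust classifier needs exponentially many in the worst case. This explanation leaves two issues open.

*First*, the hard instance is an arbitrary labelling of exponentially many isolated points. It does not tell us which data distributions are subject to the barrier. The remedy in Li et al. (2022) is low intrinsic dimension, and its cost is still exponential in that dimension.

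*Second*, approximation on typical inputs does not give robustness at the relevant scale. A constant perturbation of every pixel has Euclidean norm $\Theta(\sqrt D)$, and it can move the data into a set of probability $e^{-\Theta(D)}$. Mean-square approximation says nothing about such a set. Likewise, randomized smoothing (Cohen et al., 2019) at a constant noise level certifies this radius only if the base classifier has error $e^{-\Omega(D)}$. We therefore ask:

> *Which property of a full-dimensional data distribution guarantees robust generalization with polynomial model size, at a radius comparable to the size of the data?*

We show that the existence of a Lipschitz denoiser is such a property. Our contributions are as follows.

- In Section 3, we define Lipschitz denoisers and their excess risk.
- In Section 4, we prove that separated classes with near-optimal Lipschitz denoisers have *polynomial-size* robust classifiers (Theorem 4.4). Hence robust overfitting can be avoided with polynomially many samples (Corollary 4.7). The main tool is a *robust compression* of denoisers (Lemma 4.5).
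- In Section 5, we show that the degree must depend polynomially on the inverse separation (Theorem 5.1). We also show that isoperimetry alone is insufficient if local pseudorandom generators exist (Theorem 5.3).

## 2. Additional Related Work

**Complexity of Robust Classifiers.** Nakkiran (2019), Bubeck et al. (2018) and Degwekar et al. (2019) construct tasks that have simple clean classifiers but no small robust ones. Our lower bounds use their device of appending a non-robust coordinate, and Theorem 5.3 is a Lipschitz version of the pseudorandom construction of Bubeck et al. (2018). On the positive side, Lange et al. (2026) learn robust classifiers under strongly log-concave marginals, at radii that are $O(1)$ in our normalization.

**Approximation without the Curse of Dimensionality.** Bizeul & Klartag (2025) study low-degree approximation of Lipschitz functions under log-concave measures. Dimension-free rates are now known for strongly log-concave measures (arXiv:2612.44755), and Chandrasekaran et al. (2026) obtain low-degree approximations under several spin systems. Small score networks are known for graphical models (Mei & Wu, 2023) and for low-complexity densities (Cole & Lu, 2024). These results control average error on unperturbed data. Ours holds against all perturbations of norm $\Theta(\sqrt D)$, and it does not use polynomial approximation under the data distribution.

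**Diffusion Models and Stochastic Localization.** Comparing class-wise denoising losses is the idea behind diffusion classifiers (Li et al., 2023; Clark & Jaini, 2023), whose empirical robustness was observed by Chen et al. (2024). The underlying process is stochastic localization (Eldan, 2013). Covariance bounds along this process appear in Eldan & Shamir (2022) and Chen & Eldan (2022). That Lipschitz drifts give stable samplers is used by El Alaoui et al. (2022) and Mikulincer & Shenfeld (2024). Hermite expansions are classical in nonlinear filtering (Lototsky et al., 1997). Our new ingredient is a clipped evaluation of such an expansion, whose stability does not deteriorate with the degree.

## 3. Preliminaries

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|V\|=(\mathbb E|V|^2)^{1/2}$ for a random vector $V$, and $W_2$ for the quadratic Wasserstein distance. Throughout, $D\ge2$, and $\mathbb B$ is the centered ball of radius $2\sqrt D$ in $\mathbb R^D$. The size of a ReLU network is its number of nonzero parameters. The notation $\operatorname{poly}(\cdot)$ hides only absolute constants.

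### 3.2 Problem Setup

Let $\mathcal D$ be a distribution of pairs $(X,y)\in\mathbb R^D\times\{-1,1\}$.

**Definition 3.1.** (Robust Error) The robust test error of $f$ at radius $\delta$ is
$$\mathcal L^\delta_{\mathcal D}(f)=\mathbb P\big[\exists x':\ |x'-X|\le\delta,\ yf(x')\le0\big].$$
The robust training error is the same quantity for the empirical distribution of $N$ samples.

Following Li & Li (2025), a classifier is CGRO if its clean test error and robust training error are $o(1)$ while its robust test error is $\Omega(1)$.

For a law $\nu$ on $\mathbb B$, let $X\sim\nu$ and let $B$ be an independent Brownian motion. We set
$$Y_t=tX+B_t,\qquad b_t=b^\nu_t(Y_t)=\mathbb E[X\mid Y_t].$$
Thus $Y_t/t$ is $X$ plus Gaussian noise of variance $1/t$ per coordinate, and $b^\nu_t$ is the Bayes denoiser.

**Definition 3.2.** (Lipschitz Denoiser) Let $L,T\ge1$. An $L$-Lipschitz denoiser is a jointly measurable family $m=(m_t)_{t\in[0,T]}$ of maps $\mathbb R^D\to\mathbb R^D$ with $|m_t|\le\sqrt D$ and $\operatorname{Lip}(m_t)\le L/(1+t)$. Its excess risk on $\nu$ is
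$$\mathcal R_m(\nu)=\int_0^T\|m_t(Y_t)-b_t\|^2\,dt .$$

For data in the ball of radius $\sqrt D$, the bound on $|m_t|$ costs nothing, since we may project onto that ball.

## 4. Analyzing Robust Generalization from the View of Denoising

In this section, we state our data assumptions and then present the main result.

**Assumption 4.1.** (Bounded) Each class-conditional law is a mixture of at most $M$ components, each supported on $\{|x|\le\sqrt D\}$.

**Assumption 4.2.** (Well-Separated) There are Borel sets $\mathcal X_{+1},\mathcal X_{-1}$ at distance at least $\rho\sqrt D$, where $\rho\in(0,1]$. Every component of class $y$ gives mass at least $1-\alpha\ge\frac12$ to $\mathcal X_y$.

These are versions of the boundedness and separation assumptions of Li & Li (2025). They do not remove the exponential barrier, even for constant $\rho$ and a tiny radius. Indeed, the counting argument of Li et al. (2022) applies to any binary code of constant rate and relative distance.

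**Assumption 4.3.** (Lipschitz Denoiser Exists) Let $T=64/\rho^2$. Each component $\mu$ has an $L$-Lipschitz denoiser $m$ with $\mathcal R_m(\mu)\le\varepsilon^2D$.

Nothing is assumed about the size or computability of $m$. Since $\nabla b^\mu_t(z)=\operatorname{Cov}(X\mid Y_t=z)$, the assumption holds with $\varepsilon=0$ whenever posterior covariances are bounded. Examples include:

- every product measure on $[-1,1]^D$, with $L=1+T$;
- every Ising model $\propto e^{x^\top Jx/2+h^\top x}$ on $\{-1,1\}^D$ with $0\preceq J\prec I$, with $L=(1+T)/(1-\|J\|_{\rm op})$ (Eldan et al., 2022);
- every $\kappa$-strongly log-concave law on the ball, with $L=\max(1,1/\kappa)$.

The assumption is also insensitive to fine structure. For fixed $L$ and $\rho$, it continues to hold with $\varepsilon=o(1)$ after any $W_2$ perturbation of size $o(\sqrt D)$ within the ball, or after conditioning on an event of constant probability (Lemma B.1).

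**Theorem 4.4.** (Polynomial Upper Bound for Robust Classifiers) *Under Assumptions 4.1–4.3, let $\Lambda=(1+T)^L$ and $\delta=\Lambda^{-22}\sqrt D$. There is a ReLU network $f$ with at most $P=M\cdot D^{\operatorname{poly}(\Lambda)}$ parameters, each of at most $P$ bits, such that*
$$\mathcal L^\delta_{\mathcal D}(f)\le\alpha+M\big(\Lambda^{22}\varepsilon^2+e^{-\Lambda^{-22}D}\big).\tag{1}$$

For constant $\rho$ and $L$, and $M=\operatorname{poly}(D)$, the size is polynomial and the radius is $\Omega(\sqrt D)$. This covers $\ell_\infty$ attacks of constant radius. The error is $o(1)$ when $\alpha$ and $M\varepsilon^2$ are $o(1)$.

The theorem rests on the following lemma.

**Lemma 4.5.** (Robust Compression of Denoisers) *Fix $L,T\ge1$ and $\zeta\in(0,\frac12]$, and let $\Lambda=(1+T)^L$. There is a functional $c(\nu)$ with the following property. For every $L$-Lipschitz denoiser $m$, there is a continuous function $s_m:\mathbb B\to\mathbb R$ such that, for all laws $\nu,\nu'$ on $\mathbb B$,*
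$$\int s_m\,d\nu=c(\nu)+\mathcal E_m(\nu)^2\qquad\text{with }\mathcal E_m(\nu)\ge0,$$
*and:*

*(a) $\mathcal E_m(\nu)\le5\Lambda^2\big(\sqrt{\mathcal R_m(\nu)}+\sqrt{\zeta D}\big)$.*

*(b) $W_2(\nu,\nu')\le2\sqrt{D/T}+2\Lambda^6\big(\mathcal E_m(\nu)+\mathcal E_m(\nu')+\sqrt{\zeta D}\big)$.*

*(c) A ReLU network of size and bit length $D^{\operatorname{poly}(\Lambda/\zeta)}$ approximates $s_m$ within $\zeta D$ everywhere on $\mathbb B$.*

**Proof Sketch.** The argument has three steps.

**Step I.** We run the diffusion sampler with drift $m$. Its sequence of drifts is a Lipschitz function of Gaussian noise. Up to squared error $\zeta D$, it is therefore a polynomial of degree $O(1/\zeta)$ in that noise.

**Step II.** Given an input $x$, we simulate $Y_t=tx+B_t$. We recover the noise one increment at a time by subtracting the predicted drift, and substitute it into the polynomial. Plain substitution is unstable, because a polynomial can be huge at an adversarial point. Before each substitution, we therefore *clip the singular values* of the matrix that multiplies the new increment, jointly over all remaining coefficients. The true matrix already satisfies the constraint, so clipping cannot increase the error. It also limits the effect of a corrupted increment, independently of the degree. In a suitable norm, this yields
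$$\|\text{prediction}-\text{sampler drift}\|\le\sqrt{\zeta D}+\tfrac12\|\text{Bayes denoiser}-\text{prediction}\|$$
for *every* input law. We let $s_m$ be the denoising loss of this filter.

**Step III.** We predict the class of the component with the smallest loss. Suppose an attack succeeds too often, and let $\nu$ be the law of the successful adversarial examples. By (a), the correct filter is nearly optimal on $\nu$. By (b), a filter of the other class is not. The unknown Bayes risk $c(\nu)$ cancels in the comparison, so the correct filter wins on average over $\nu$. This is a contradiction.

The full proof is in Appendix B. $\square$

**Remark 4.6.** Theorem 4.4 restricts where the representational explanation of CGRO can apply. If separated data need superpolynomial networks at every small constant relative radius, then their classes cannot be split into polynomially many stably denoisable components.

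**Corollary 4.7.** (Robust Generalization of Adversarial Training) *In the setting of Theorem 4.4, minimize the robust training error over networks with at most $P$ parameters of at most $P$ bits. With probability at least $1-e^{-D}$, every minimizer has robust test error at most the right side of (1) plus $O(P/\sqrt N)$.*

In particular, if the right side of (1) is $o(1)$ and $N\ge P^3$, no minimizer is CGRO.

## 5. Analyzing the Limits of the Polynomial Upper Bound

For constant $L$, the degree in Theorem 4.4 is polynomial in $1/\rho$. We first show that a polynomial dependence is necessary.

**Theorem 5.1.** (Lower Bound on the Degree) *There is an absolute $c>0$ such that the following holds for every sufficiently small $\rho$ and all large $D$. Some distribution satisfies Assumptions 4.1–4.3 with $M=1$, $L=2$, $\varepsilon=0$ and $\alpha=o(1)$, and has a linear classifier with zero clean error. Yet every ReLU network of size at most $D^{c\rho^{-1/5}}$ has $\mathcal L^1_{\mathcal D}\ge2/5$.*

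**Proof Sketch.** We tilt a truncated Gaussian by a small random polynomial of degree $k$, with opposite signs for the two classes. Both classes remain strongly log-concave, and they are $\Omega(\sqrt D/k^5)$ apart. A fixed classifier distinguishes them with probability $\exp(-\Omega(D^{k/2-1}))$, which permits a union bound over small networks. $\square$

One might hope to replace Assumption 4.3 by isoperimetry (Bubeck & Sellke, 2023). A stronger hypothesis is that each class is a Lipschitz image of a Gaussian (Fawzi et al., 2018). Even this fails under the next assumption, which is conjectured for Goldreich's (2000) construction on bounded-degree expanders.

**Assumption 5.2.** (Local Pseudorandom Generator) There are maps $\{-1,1\}^n\to\{-1,1\}^{2n}$ in which each output reads $O(1)$ inputs and each input is read by $O(1)$ outputs. On a uniform seed, no polynomial-size circuit family distinguishes their output from uniform with advantage better than $o(1)$.

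**Theorem 5.3.** (Isoperimetry Is Not Enough) *Under Assumption 5.2, for infinitely many $D$ there is a distribution whose classes are $O(1)$-Lipschitz images of a standard Gaussian. It satisfies Assumptions 4.1 and 4.2 with $M=1$, $\rho=\frac12$ and $\alpha=o(1)$, and has a linear classifier with zero clean error. Yet all ReLU networks of polynomial size and bit length have $\mathcal L^1_{\mathcal D}\ge\frac12-o(1)$.*

At constant relative separation and small constant relative radius, the worst-case sizes of robust classifiers are thus ordered as follows:
$$\underbrace{\textit{Lipschitz Denoiser}}_{\operatorname{poly}(D)}\ \ll\ \underbrace{\textit{Lipschitz Generator}}_{\text{superpolynomial under Assumption 5.2}}\ \lesssim\ \underbrace{\textit{Separation Only}}_{\exp(\Omega(D))}.$$

## 6. Conclusion

We have shown that separated classes which can be denoised by Lipschitz maps of any complexity can be robustly classified by polynomial-size networks, and learned from polynomially many samples. Two limitations remain. Our radius is a small fraction of the separation, depending on $\rho$ and $L$, and we do not know whether polynomial size suffices up to half the separation. Also, Corollary 4.7 concerns exact minimizers, and we do not show that gradient descent finds them.

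## A. Preliminary Lemmas

We use the following known results.

**Lemma A.1.** (Gaussian Channel) *Let $\nu,\mu$ have bounded support, let $X\sim\nu$, and let $\mathcal F_t$ be the filtration of $Y$.*

1. *(Innovations theorem) We have $b_t=\mathbb E[X\mid\mathcal F_t]$, and $W_t=Y_t-\int_0^tb_s\,ds$ is an $\mathcal F_t$-Brownian motion.*
2. *(Guo et al., 2005) $\int_0^T\|X-b_t\|^2dt=2I(X;Y_T)$.*
3. *(Verdú, 2010) $\int_0^T\|b^\nu_t(Y_t)-b^\mu_t(Y_t)\|^2dt\le2\,\mathrm{KL}(\nu\|\mu)$.*

By part 1, every square-integrable $\mathcal F_t$-measurable vector $V$ satisfies
$$\|X-V\|^2=\|X-b_t\|^2+\|b_t-V\|^2.\tag{2}$$

**Lemma A.2.** (Brascamp–Lieb; Bakry–Émery) *A $\kappa$-strongly log-concave law on a convex set has covariance at most $I/\kappa$. Under it, every $1$-Lipschitz $\phi$ satisfies $\mathbb P[\phi\ge\mathbb E\phi+r]\le e^{-\kappa r^2/2}$.*

**Lemma A.3.** (Yarotsky, 2017) *For $R\ge2$ and $\eta\in(0,1)$, multiplication on $[-R,R]^2$ is approximated within $\eta$ by a ReLU network of size and bit length $O(\log(R/\eta))$.*

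**Lemma A.4.** (Bartlett et al., 2019; Haussler, 1995) *A ReLU architecture with $w$ parameters and $u$ units has VC dimension $O(wu)$. Under any probability measure, a set class of VC dimension $v$ has an $L^1$ cover at scale $\eta\le\frac12$ of log-cardinality $O(v\log(1/\eta))$.*

## B. Proof for Section 4

Bernoulli's inequality gives $1+LT\le\Lambda$, which we use repeatedly.

### B.1 Stability of the Excess Risk

**Lemma B.1.** *Let $m$ be an $L$-Lipschitz denoiser, let $\nu,\nu',\mu$ be laws on $\mathbb B$, and let $\mu(A)=\beta>0$. Then*
$$|\mathcal R_m(\nu)-\mathcal R_m(\nu')|\le14\Lambda\sqrt D\,W_2(\nu,\nu'),\qquad \mathcal R_m(\mu(\cdot\mid A))\le\frac{2\mathcal R_m(\mu)}\beta+4\log\frac1\beta .$$

*Proof.* By (2) and Lemma A.1,
$$\mathcal R_m(\nu)=\int_0^T\|X-m_t(Y_t)\|^2dt-2I(X;Y_T).$$
Couple $X\sim\nu$ and $X'\sim\nu'$ with $\|X-X'\|=w:=W_2(\nu,\nu')$. The map $x\mapsto x-m_t(tx+B_t)$ is $2L$-Lipschitz and bounded by $3\sqrt D$ on $\mathbb B$. So the integral changes by at most $12LT\sqrt D\,w$.

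For the information term, we use the continuity of smoothed entropy (cf. Polyanskiy & Wu, 2016). Let $G$ be an independent standard Gaussian, and let $\varphi_\theta$ be the density of $V_\theta=\sqrt T\big((1-\theta)X+\theta X'\big)+G$. The derivative of its differential entropy in $\theta$ is
$$-\sqrt T\,\mathbb E\langle\nabla\log\varphi_\theta(V_\theta),X'-X\rangle .$$
Since $\nabla\log\varphi_\theta(V_\theta)=-\mathbb E[G\mid V_\theta]$, this is at most $\sqrt{TD}\,w$ in absolute value. Hence the mutual information changes by at most $\sqrt{TD}\,w$, and the first claim follows.

For the second claim, let $\nu=\mu(\cdot\mid A)$ and use $|m_t-b^\nu_t|^2\le2|m_t-b_t^\mu|^2+2|b^\mu_t-b^\nu_t|^2$. Bound the first term using $\nu\le\mu/\beta$. Bound the second using Lemma A.1 and $\mathrm{KL}(\nu\|\mu)=\log(1/\beta)$. $\square$

### B.2 The Sampler and Its Polynomial Approximation

Fix $m$ and $\zeta$ as in Lemma 4.5, and let $\nu$ be any law on $\mathbb B$. Set
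$$n=\lceil LT/\zeta\rceil,\quad H=T/n,\quad\tau_i=iH,\quad I_i=[\tau_i,\tau_{i+1}),\quad\lambda_i=1+\tau_i,\quad\omega_i=\lambda_i^{-3L}.$$
We identify a sequence $(v_i)_{0\le i<n}$ with the process equal to $v_i$ on $I_i$. For a process $v$, we write $\|v\|_*^2=\int_0^T\|v_t\|^2dt$.

Let $\bar m_0=0$, and for $i\ge1$ let
$$\bar m_i(z)=\frac1H\int_{I_{i-1}}\mathbb E[m_t(Y_t)\mid Y_{\tau_i}=z]\,dt .$$
For $t\le\tau_i$, the vector $Y_t-(t/\tau_i)Y_{\tau_i}$ is Gaussian and independent of $(X,Y_{\tau_i})$. Hence $\bar m_i$ does not depend on $\nu$. Since $t/(1+t)$ is increasing, $\operatorname{Lip}(\bar m_i)\le L/\lambda_i$. Jensen's inequality gives
$$H\|X-\bar m_i(Y_{\tau_i})\|^2\le\int_{I_{i-1}}\|X-m_t(Y_t)\|^2dt\qquad(i\ge1).$$
Summing over $i$, and using (2) and $|X|^2\le4D$, we get
$$V^2:=\sum_{i<n}\int_{I_i}\|b_t-\bar m_i(Y_{\tau_i})\|^2dt\le\mathcal R_m(\nu)+4\zeta D.\tag{3}$$

We drive a sampler by the innovation process $W$:
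$$Z_0=0,\qquad u_i=\bar m_i(Z_i),\qquad Z_{i+1}=Z_i+Hu_i+W_{\tau_{i+1}}-W_{\tau_i}.$$
Its law does not depend on $\nu$. The map $z\mapsto z+H\bar m_i(z)$ has Lipschitz constant at most
$$1+HL/\lambda_i\le(\lambda_{i+1}/\lambda_i)^L.\tag{4}$$
Comparing with $dY_t=b_t\,dt+dW_t$ gives $\|Y_{\tau_i}-Z_i\|\le\Lambda\sqrt T\,V$. Therefore
$$\|b-u\|_*\le(1+LT\Lambda)V\le\Lambda^2V.\tag{5}$$
Also, $Y_T-Z_n=\int_0^T(b_t-u_t)\,dt$ and $T\ge1$, so
$$\|X-Z_n/T\|\le\sqrt{D/T}+\|b-u\|_* .\tag{6}$$

Collect the weighted future drifts into the vector $U^{(i)}=(\sqrt{H\omega_l}\,u_l)_{i\le l<n}$. By (4), changing the increment of $W$ on $I_i$ by $e$ changes each $u_l$ with $l>i$ by at most $(L/\lambda_l)(\lambda_l/\lambda_{i+1})^L|e|$. Since $H\le1/L$, we have $\sum_{l>i}H\lambda_l^{-L-2}\le(2/L)\lambda_{i+1}^{-L-1}$. Thus
$$U^{(i+1)}\text{ is }\kappa_i\text{-Lipschitz in that increment, where }\ \kappa_i^2=2L\lambda_{i+1}^{-3L-1}.\tag{7}$$

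Let $k=\lceil2/\zeta\rceil$, $q=k^3$ and $h=H/q$. Split each $I_i$ into $q$ intervals of length $h$. The increments of $W$ on these intervals, divided by $\sqrt h$, are independent standard Gaussian vectors in $\mathbb R^D$. We call them *blocks*.

**Lemma B.2.** *Let $\Psi_0$ be the orthogonal projection of $U^{(0)}$ onto the polynomials of degree at most $k$ that are affine in each block. Then $\|\Psi_0-U^{(0)}\|^2\le\zeta D$.*

*Proof.* View $U^{(0)}$ as a function of the $n$ normalized increments on the intervals $I_i$, and let $U_j$ be its Hermite component of degree $j$. By (7),
$$\sum_jj\|U_j\|^2=\mathbb E\|\nabla U^{(0)}\|_F^2\le D\sum_iH\kappa_i^2\le D .$$
So the degrees above $k$ carry squared norm at most $D/k$, and all nonconstant terms carry at most $D$.

Next, let $\phi$ be the component of degree $j_i$ in the $i$-th increment, where $\sum_ij_i\le k$. Form a Gaussian copy of the blocks with correlation $r_a$ in block $a$, and let $\phi'$ be $\phi$ evaluated on the copy. Then
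$$\mathbb E\langle\phi,\phi'\rangle=\|\phi\|^2\prod_i\Big(\frac1q\sum_{a\text{ in }I_i}r_a\Big)^{j_i}.$$
The coefficient of $\prod_ar_a^{d_a}$ is the squared norm of the part of $\phi$ with block degrees $(d_a)$. These degrees are therefore distributed as if $j_i$ balls were thrown uniformly into the $q$ blocks of $I_i$, for each $i$. A collision has probability at most $k^2/(2q)$.

Distinct tuples $(j_i)$ give distinct block degrees, so the losses add. The total is at most $D/k+D/(2k)\le\zeta D$. $\square$

### B.3 The Clipped Filter

The filter observes $Y$ and does not know $\nu$ or $W$. Its state $\Psi$ is a vector-valued polynomial in the blocks not yet processed, of degree at most $k$ and affine in each block. The monomials are orthonormal, so we identify $\Psi$ with its coefficient vector. The initial state is $\Psi_0$.

At time $\tau_i$, the state has components $l=i,\dots,n-1$, and component $l$ involves only blocks before $\tau_l$. Component $i$ is thus a constant, which we write as $\sqrt{H\omega_i}\,p_i$. The filter outputs $p_i$ and deletes this component. It then processes the $q$ blocks of $I_i$ in order:

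1. Write $\Psi=Q+Kg$, where $g$ is the variable of the current block. Here $Q$ and the $D$ columns of $K$ are polynomials in later blocks.
2. Obtain $\hat K$ by truncating the singular values of $K$ at $\sqrt h\,\kappa_i$.
3. Let $\Delta Y$ be the current increment of $Y$. Set $\hat g=(\Delta Y-hp_i)/\sqrt h$ and $\Psi\leftarrow Q+\hat K\hat g$.

The columns of $\hat K$ lie in the column space of $K$, so the state keeps the stated form.

Define
$$\theta_i=\frac{8LH}{\lambda_{i+1}},\qquad\pi_i=\frac{\omega_i}{\prod_{j<i}(1+\theta_j)},\qquad\|v\|_\pi^2=\sum_{i<n}\pi_i\int_{I_i}\|v_t\|^2dt .$$
Since $\sum_i\theta_i\le8L\log(1+T)$, we have $\Lambda^{-11}\le\pi_i\le1$.

**Lemma B.3.** (Contraction) *For every law $\nu$ on $\mathbb B$,*
$$\|p-u\|_\pi\le\sqrt{\zeta D}+\tfrac12\|b-p\|_\pi .$$

*Proof.* The *target* of the state is the corresponding vector of weighted drifts, with the processed blocks fixed at their true values. It is a function of the remaining blocks. The *error* is the root mean square of the Gaussian $L^2$ distance between the state and its target.

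Consider a block in $I_i$ covering $[t,t+h)$, and condition on $\mathcal F_t$. Expand the target in this block as
$$Q^*+K^*g+R(g),$$
where $R$ collects the Hermite degrees at least two. All terms take values in the Hilbert space of square-integrable functions of the later blocks.

By (7), the target is $\sqrt h\,\kappa_i$-Lipschitz in $g$. Pairing it with a unit vector and using Gaussian integration by parts shows that $\|K^*\|_{\rm op}\le\sqrt h\,\kappa_i$. By orthogonality, the squared distance between state and target is
$$|Q-Q^*|^2+\|K-K^*\|_F^2+\mathbb E_g|R(g)|^2 .$$
Singular value truncation is the Frobenius projection onto an operator-norm ball. This ball is convex and contains $K^*$. Hence replacing $K$ by $\hat K$ does not increase the distance.

The true block $g$ is standard Gaussian and independent of $\mathcal F_t$. Substituting it into both the state and the target therefore leaves the error unchanged. The filter instead substitutes
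$$\hat g=g+h^{-1/2}\int_t^{t+h}(b_s-p_i)\,ds .$$
Since $\|\hat K\|_{\rm op}\le\sqrt h\,\kappa_i$, Minkowski's inequality shows that this adds at most $\kappa_i\int_t^{t+h}\|b_s-p_i\|\,ds$ to the error.

Let $e_i$ be the error at time $\tau_i$ before the deletion, with $e_n=0$. Put $A_i=H\|p_i-u_i\|^2$ and $C_i=\int_{I_i}\|b_s-p_i\|^2ds$. The deletion lowers the squared error by $\omega_iA_i$. Summing over the blocks of $I_i$ gives
$$e_{i+1}\le\sqrt{e_i^2-\omega_iA_i}+\kappa_i\sqrt{HC_i}.$$
Now use $(x+z)^2\le(1+\theta)(x^2+z^2/\theta)$ and $H\kappa_i^2\le\theta_i\omega_i/4$. We obtain
$$e_{i+1}^2\le(1+\theta_i)\big(e_i^2-\omega_iA_i+\tfrac14\omega_iC_i\big).$$
Dividing by $\prod_{j\le i}(1+\theta_j)$ and telescoping yields
$$\sum_i\pi_iA_i\le e_0^2+\frac14\sum_i\pi_iC_i .$$
Lemma B.2 gives $e_0^2\le\zeta D$, which proves the claim. $\square$

### B.4 Proof of Lemma 4.5

For $x\in\mathbb B$, run the filter on $Y_t=tx+B_t$. Define
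$$s_m(x)=\mathbb E_B\sum_{i<n}\pi_iH\,|x-p_i|^2,\qquad c(\nu)=\|X-b\|_\pi^2,\qquad\mathcal E_m(\nu)=\|b-p\|_\pi .$$
The weights $\pi_i$ do not depend on $m$, so neither does $c$. Since $p_i$ is $\mathcal F_{\tau_i}$-measurable, (2) gives $\int s_m\,d\nu=c(\nu)+\mathcal E_m(\nu)^2$.

**Part (a).** Lemma B.3 and the triangle inequality give $\mathcal E_m(\nu)\le2\|b-u\|_\pi+2\sqrt{\zeta D}$. By (3) and (5), this is at most $2\Lambda^2\sqrt{\mathcal R_m(\nu)}+(4\Lambda^2+2)\sqrt{\zeta D}$. The claim follows since $\Lambda\ge2$.

**Part (b).** Lemma B.3 also gives $\|b-u\|_\pi\le\frac32\mathcal E_m(\nu)+\sqrt{\zeta D}$. By (6) and $\pi_i\ge\Lambda^{-11}$,
$$W_2\big(\nu,\operatorname{Law}(Z_n/T)\big)\le\sqrt{D/T}+\Lambda^6\big(\tfrac32\mathcal E_m(\nu)+\sqrt{\zeta D}\big).$$
The law of $Z_n$ is the same for $\nu$ and $\nu'$, so the triangle inequality finishes the proof.

**Part (c).** Call a quantity *moderate* if it is at most $D^{\operatorname{poly}(\Lambda/\zeta)}$. The filter takes $nq=\operatorname{poly}(\Lambda/\zeta)$ steps. Its state has at most $nD(nqD+1)^k$ coordinates, which is moderate.

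Let $\xi=(\xi_a)$ be the normalized increments of $B$, so that $\hat g=\xi_a+\sqrt h(x-p_i)$. We have $|\Psi_0|^2\le TD$, $\|\hat K\|_{\rm op}\le1$, and $|p_i|\le(H\omega_i)^{-1/2}|\Psi|$ at time $\tau_i$. By induction, all states, outputs and vectors $\hat g$ are bounded by a moderate multiple $R_\xi$ of $1+|\xi|$.

Truncation is $1$-Lipschitz in the Frobenius norm. So each step is $\operatorname{poly}(\Lambda/\zeta)R_\xi$-Lipschitz in its arguments. It follows that the loss $\ell(x,\xi)=\sum_i\pi_iH|x-p_i|^2$ and its Lipschitz constant in $x$ are bounded by some $\Gamma_\xi=R_\xi^{O(nq)}$, with $\mathbb E\Gamma_\xi^2$ moderate. In particular, $s_m$ is continuous.

Draw $r$ independent copies $\xi^1,\dots,\xi^r$. Symmetrization and Dudley's entropy bound for a Lipschitz family indexed by $\mathbb B$ give
$$\mathbb E\sup_{x\in\mathbb B}\Big|\frac1r\sum_j\ell(x,\xi^j)-s_m(x)\Big|=O\Big(D\sqrt{\mathbb E\Gamma_\xi^2/r}\Big).$$
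By Markov's inequality, for a moderate $r$ we can fix copies with supremum at most $\zeta D/2$ and with all $|\xi^j|^2\le4rnqD$. It then suffices to carry out every step of these $r$ runs to inverse-moderate accuracy $\eta$.

The only non-arithmetic operation is truncation. The matrix $\hat K$ is the off-diagonal block of
$$\phi\begin{pmatrix}0&K\\K^\top&0\end{pmatrix},$$
where the scalar function $\phi$ clips to $[-\sqrt h\kappa_i,\sqrt h\kappa_i]$. The spectrum lies in $[-R,R]$ for a moderate $R$. By Jackson's theorem, a polynomial of degree $O(R/\eta)$ approximates $\phi$ there within $\eta$. Evaluating it by the Chebyshev recurrence keeps all intermediate values moderate.

We obtain an arithmetic circuit with a moderate number $S$ of gates, whose constants and values are bounded by a moderate $R'$. Small errors grow by a factor $O(R')$ per gate. We round the constants and apply Lemma A.3 to each product, both at accuracy $\zeta\cdot O(R')^{-S}$. The resulting ReLU network has moderate size and bit length. $\square$

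### B.5 Proof of Theorem 4.4 and Corollary 4.7

Take $\zeta=\Lambda^{-22}$ and $\gamma=\Lambda^{-14}D$. Note that $\Lambda\ge65$ and $\delta=\zeta\sqrt D$. We may assume $\varepsilon^2\le\zeta$, since otherwise (1) is trivial. By Lemma 4.5(a),
$$\mathcal R_m(\nu)\le15\Lambda\zeta D\quad\Longrightarrow\quad\mathcal E_m(\nu)\le\Lambda^4\sqrt{\zeta D}=\sqrt\gamma .\tag{8}$$

Fix a component $\mu$ of class $y$ and a component $\mu'$ of the other class, with denoisers $m$ and $m'$. Let
$$A=\{x\in\mathcal X_y:\ |x|\le\sqrt D,\ \ (s_{m'}-s_m)(x+e)<3\gamma\text{ for some }|e|\le\delta\}.$$
We claim that $\mu(A)\le\varepsilon^2/\zeta+e^{-\zeta D}$. Suppose not.

By continuity, $e$ can be taken rational. Choosing the first valid one in a fixed enumeration gives a measurable map $e(x)$. Let $\nu$ be the law of $X+e(X)$ for $X\sim\mu(\cdot\mid A)$. Then
$$\mathcal E_{m'}(\nu)^2-\mathcal E_m(\nu)^2=\int(s_{m'}-s_m)\,d\nu\le3\gamma .\tag{9}$$

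Lemma B.1 gives $\mathcal R_m(\nu)\le(2+4+14\Lambda)\zeta D$. So (8) gives $\mathcal E_m(\nu)\le\sqrt\gamma$. It also gives $\mathcal E_{m'}(\mu')\le\sqrt\gamma$.

By Assumption 4.2,
$$W_2(\nu,\mu')\ge(\rho\sqrt D-\delta)/\sqrt2\ge\rho\sqrt D/2 .$$
Since $2\sqrt{D/T}=\rho\sqrt D/4$, Lemma 4.5(b) yields
$$\mathcal E_{m'}(\nu)\ge\frac{\rho\sqrt D}{8\Lambda^6}-2\sqrt\gamma\ge6\sqrt\gamma ,$$
where we used $\rho/8=T^{-1/2}\ge\Lambda^{-1/2}\ge8/\Lambda$. This contradicts (9) and proves the claim.

Let $\tilde s_m$ be the networks from Lemma 4.5(c), and define
$$f=\min_{m\text{ of class }-1}\tilde s_m\ -\min_{m\text{ of class }+1}\tilde s_m .$$
This is a ReLU network of the stated size. Let $X$ be drawn from a component of class $y$. Suppose that $X$ lies in $\mathcal X_y$ and outside the at most $M$ sets $A$ attached to that component. Then $yf\ge3\gamma-2\zeta D>0$ on the whole $\delta$-ball around $X$. A union bound gives (1).

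For Corollary 4.7, the class has log-cardinality $O(P^2)$, and $P\ge D$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-D}$ all robust training and test errors differ by $O(P/\sqrt N)$. Comparing any minimizer with $f$ proves the result. $\square$

## C. Proof for Section 5

In both constructions we work in dimension $d=D-1$ and append the coordinate $y/2$. Its sign is a perfect clean classifier, and the adversary can set it to zero.

### C.1 Proof of Theorem 5.1

Let $k$ be the largest even integer with $600k^5\rho\le1$. For small $\rho$, we have $k\ge12$ and $k=\Theta(\rho^{-1/5})$. Below, $d\to\infty$, and implicit constants may depend on $k$.

**Construction.** Let $\mu_0$ be the standard Gaussian conditioned on the ball $\mathcal K=\{|x|\le\sqrt d\}$, an event of probability at least $\frac12$. For a tensor $J\in(\mathbb R^d)^{\otimes k}$ with independent standard Gaussian entries, set
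$$F_J(x)=d^{-(k-1)/2}\langle J,x^{\otimes k}\rangle,\qquad\mu_J\propto e^{\beta F_J}\mu_0,\qquad\beta=\frac1{32k^3}.$$
The two classes are $\mu_J$ and $\mu_{-J}$, with equal probabilities.

Let $\|J\|_{\rm inj}=\max_{|v_i|=1}\langle J,v_1\otimes\dots\otimes v_k\rangle$. The Sudakov–Fernique inequality gives $\mathbb E\|J\|_{\rm inj}\le k\sqrt d$. Hence the symmetric convex set $\mathcal J=\{\|J\|_{\rm inj}\le2k\sqrt d\}$ has probability $1-e^{-\Omega(d)}$. For $J\in\mathcal J$, we have on $\mathcal K$
$$|F_J|\le2kd,\qquad|\nabla F_J|\le2k^2\sqrt d,\qquad\|\nabla^2F_J\|_{\rm op}\le2k^3 .$$
So $\mu_J$ is even and $\frac12$-strongly log-concave, and $\mu_J\le e^{d/(8k^2)}\mu_0$. By Lemma A.2, Assumption 4.3 holds with $L=2$ and $\varepsilon=0$. The same lemma, applied to linear functions, shows that independent $x,x'\sim\mu_J$ satisfy
$$\mathbb E\big(\langle x,x'\rangle/d\big)^k=O(d^{-k/2}).\tag{10}$$

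**Separation.** Gaussian integration by parts in $J$ gives
$$\mathbb E_J\int F_J\,d\mu_J=\beta d\ \mathbb E_J\Big[\mathbb E_{x\sim\mu_J}(|x|^2/d)^k-\mathbb E_{x,x'\sim\mu_J}(\langle x,x'\rangle/d)^k\Big].$$
The bracket is the trace of a covariance matrix, so it is always nonnegative. For $J\in\mathcal J$, the chi-square lower tail bound gives
$$\mu_J\big(|x|^2\le(1-1/k)d\big)\le2e^{d/(8k^2)-d/(4k^2)}=o(1).$$
With (10), the bracket is then at least $(1-1/k)^k-o(1)\ge0.3$.

By the symmetry $J\mapsto-J$, the gap $a(J)=\int F_J\,d(\mu_J-\mu_{-J})$ has mean at least $\beta d/2$. Moreover, $|a(J)|\le2\sqrt d\|J\|_{\rm inj}$. So $a\le4kd$ on $\mathcal J$, and the complement of $\mathcal J$ contributes $o(1)$ to the mean. It follows that the event
$$\mathcal G=\{J\in\mathcal J:\ a(J)\ge\beta d/4\}$$
has probability $\Omega(1)$.

For $J\in\mathcal G$, let $\vartheta$ be the midpoint of the two class means of $F_J$. By Lemma A.2, the sets $\{x\in\mathcal K:\pm(F_J(x)-\vartheta)\ge\beta d/16\}$ have mass $1-o(1)$ under $\mu_{\pm J}$. Their distance is at least
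$$\frac{\beta d/8}{2k^2\sqrt d}=\frac{\sqrt d}{512k^5}\ge\rho\sqrt D .$$
Thus Assumption 4.2 holds.

**Hardness.** Fix a Borel set $A$, and put $\chi=\mathbb I_A-\mu_J(A)$. Since $k$ is even, (10) shows that for $J\in\mathcal J$,
$$|\nabla_J\,\mu_J(A)|^2=\beta^2d\ \mathbb E_{x,x'\sim\mu_J}\big[\chi(x)\chi(x')(\langle x,x'\rangle/d)^k\big]=O(d^{1-k/2}).$$
The function $\psi_A(J)=\mu_J(A)-\mu_{-J}(A)$ is odd. Lemma A.2, applied to the Gaussian conditioned on $\mathcal J$, gives
$$\mathbb P\big[J\in\mathcal J,\ \psi_A(J)\ge1/10\big]\le\exp\big(-\Omega(d^{k/2-1})\big).\tag{11}$$

Let $P=\lfloor D^{k/10}\rfloor$. Every network of size at most $P$ embeds in a single architecture with $O(P)$ units, each connected to the inputs and to all earlier units. By Lemma A.4, the sets $A_f=\{x:f(x,0)>0\}$ have VC dimension $O(P^3)$. They admit an $L^1(\mu_0)$ cover at scale $e^{-d}/20$ of log-cardinality
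$$O(d^{3k/10+1})=o(d^{k/2-1}).$$

By (11) and a union bound, some $J\in\mathcal G$ has $\psi_A(J)<1/10$ throughout the cover. Since $\mu_{\pm J}\le e^d\mu_0$, we get $\psi_{A_f}(J)\le1/5$ for every such network $f$. Zeroing the last coordinate therefore causes error at least $(1-\psi_{A_f}(J))/2\ge2/5$. $\square$

### C.2 Proof of Theorem 5.3

Composing four generators from Assumption 5.2 gives a pseudorandom generator $G:\{-1,1\}^n\to\{-1,1\}^d$ with $d=16n$. For some constant $\ell$, output $i$ reads a set $S_i$ of at most $\ell$ inputs, and each input is read at most $\ell$ times.

Let $\odot$ denote the entrywise product. There is $w\in\{-1,1\}^d$ such that $G(s)$ and $w\odot G(s')$ differ in at least $d/4$ places for all $s,s'$. Indeed, a random $w$ fails with probability at most $4^ne^{-d/8}<1$.

For $g\sim\mathcal N(0,I_n)$, put $r_i(g)=\min\{1,\,100\ell\min_{j\in S_i}|g_j|\}$. The two equally likely classes are the laws of
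$$r(g)\odot G(\operatorname{sgn}g)\qquad\text{and}\qquad r(g)\odot w\odot G(\operatorname{sgn}g).$$
Coordinate $i$ vanishes wherever one of its input signs changes. It is therefore $100\ell$-Lipschitz in $(g_j)_{j\in S_i}$, and both maps are $100\ell^{3/2}$-Lipschitz.

We have $\mathbb P[r_i<1]\le1/100$, and each $r_i$ is independent of all but $\ell^2$ others. By Chebyshev's inequality, with probability $1-o(1)$ at most $d/50$ of the $r_i$ are below one. Two such points from opposite classes differ by $2$ in at least $(\frac14-\frac1{25})d$ coordinates. This gives Assumption 4.2 with $\rho=\frac12$.

The adversary zeroes the appended coordinate and rounds each $r_i$ to a dyadic grid of spacing $\Theta(1/d)$. For large $d$, this perturbation has norm at most one. Suppose that networks of polynomial size and bit length have robust error at most $\frac12-c$, for a constant $c>0$ and infinitely many $n$. Then they distinguish the two attacked laws with advantage at least $2c$.

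The rounded vector $r$ depends only on $(|g_j|)_j$, so it is independent of the seed $s=\operatorname{sgn}g$. Fixing its best value gives a polynomial-size circuit that distinguishes $G(s)$ from $w\odot G(s)$ with advantage at least $2c$. Both strings are indistinguishable from uniform, which is a contradiction. $\square$
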